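# Limits of False Discovery Approximation under Double Dependency: Exact Exponents and a Freezing Transition

Claude

*Autonomous unpublished manuscript*

**Abstract.** Han, Sarkar and Zhang (2021) approximate the false discovery proportion (FDP) of $pq$ two-sample tests on matrix normal data, with error bounds that deteriorate as the rejections become fewer. We study how much of this loss is unavoidable. We assume strict factor models for both correlation matrices, a p-value threshold that is a negative power of $pq$, and polynomial growth of the dimensions, the sample size and the number of false discoveries. With at most $(pq)^{1-\beta}$ signals, the minimax error is $(pq)^{-\min(\beta,\gamma)+o(1)}$ for an explicit exponent $\gamma$. This holds when $(pq)^{\beta}\le\min(p,q)^{1/2}$ and both the sample size and the number of false discoveries are at least the inverse square of this rate. The lower bound allows known covariances, while the matching estimator needs only the numbers of factors. For equicorrelated rows and columns, we identify a frozen phase in which the noodle and sandwich methods overestimate the number of false discoveries by a power of $pq$. When the rows freeze, the FDP can be estimated at a polynomial rate if the signals are polynomially fewer than the entries of one row. No estimator is uniformly consistent if they may be polynomially more numerous.

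**Keywords:** matrix-valued data, false discovery proportion, double dependency, minimax lower bound, random energy model.

## 1 Introduction

When many strongly dependent hypotheses are tested together, the false discovery proportion (FDP) of the experiment at hand can be far from its expectation. Fan, Han and Gu (2012) and Fan and Han (2017) estimate it by conditioning on a few principal factors. Han, Sarkar and Zhang (2021), referred to below as HSZ, extend this approach to $p\times q$ matrix observations with dependent rows and dependent columns, such as electroencephalograms. Their noodle and sandwich methods condition on products of the leading row and column principal components. Our references to their results follow the 2021 preprint.

The bounds of HSZ carry a factor $(pq)^{\zeta}$ when the number of rejections is of order $(pq)^{1-\zeta}$. In factor models they give no information once $\zeta\ge1/4$. Yet sparse signals call for small p-value thresholds, and hence for few rejections. It therefore matters whether this loss comes from the analysis, from the methods, or from the problem itself.

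We show that all three contribute. After the leading products are removed, each row and each column retains a random effect of its own. At a small threshold, the false discoveries come from rows and columns whose effects are unusually large. There are few of these, and a row of signals can imitate one of them.

For strict factor models and signals that are not too sparse, we turn this observation into a lower bound for all estimators (Theorem 1). A truncated version of the sandwich method attains the same exponent, provided that the sample size and the number of false discoveries are large enough (Theorem 2). In two standard families the exponent has a closed form with three phases, and it vanishes in the last one (Proposition 2). For equicorrelated rows and columns, the methods of HSZ fail inside that phase. Whether another method can succeed then depends on whether the signals can outnumber the entries of a single row or column (Theorem 3).

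Several ingredients come from earlier work.

- With constant loadings, the residual array is the nonhierarchical random energy model of Bolthausen and Kistler (2006). Our Proposition 1 adapts their counting argument to varying loadings.
- The two phase boundaries correspond to the failure of the central limit theorem and of the law of large numbers for sums of random exponentials; see Bovier, Kurkova and Löwe (2002) and Ben Arous, Bogachev and Molchanov (2005).
- Our change of measure is the sparse mixture argument of Ingster (1997); see also Donoho and Jin (2004).

In related work, Kotekal and Gao (2021) study signal detection under group random effects, and Heiny, Jiang, Pham and Qi (2026) study maxima under row and column equicorrelation. Azriel and Schwartzman (2015) and Delattre and Roquain (2016) treat empirical distributions of dependent Gaussian statistics. Our contribution is the minimax exponent for the realized FDP at polynomially small thresholds, together with the one-row boundary for consistency.

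Section 2 states the results, Section 3 evaluates them in two examples, and the Appendix contains the proofs.

## 2 Main Results

We use the following notation.

- $M=pq$, $L=\log M$ and $\ell=\sqrt{2L}$. All limits are as $M\to\infty$.
- $\phi$ and $\Phi$ are the standard normal density and distribution function, and $\bar\Phi=1-\Phi$.
- $a\lesssim b$ means $a\le CL^Cb$ for a constant $C$.
- "W.h.p." means with probability tending to one, uniformly over the means under consideration.

### 2.1 Basic Setup

As in HSZ, we observe independent samples of sizes $n$ and $m$ from $\mathcal{MN}(\boldsymbol\mu_y,\mathbf U,\mathbf V)$ and $\mathcal{MN}(\boldsymbol\mu_z,\mathbf U,\mathbf V)$. Let $\sigma_{ij}^2$ be the variance of entry $(i,j)$, and let $\hat\sigma_{ij}^2$ be its pooled estimate on $N=n+m-2$ degrees of freedom. The two-sample $t$-statistics are

$$X_{ij}=\frac{\sigma_{ij}}{\hat\sigma_{ij}}(\mu_{ij}+E_{ij}),\qquad \mu_{ij}=\sqrt{\frac{nm}{n+m}}\,\frac{\mu_{y,ij}-\mu_{z,ij}}{\sigma_{ij}}.$$

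Here $\mathbf E\sim\mathcal{MN}(\mathbf 0,\boldsymbol\Sigma_1,\boldsymbol\Sigma_2)$ is independent of the within-group residuals, and $\boldsymbol\Sigma_1,\boldsymbol\Sigma_2$ are the correlation matrices of $\mathbf U,\mathbf V$.

The hypothesis $\mu_{ij}=0$ is rejected when $|X_{ij}|\ge z$, where $z$ is the upper $t/2$ quantile of the $t_N$ distribution. Let $R(t)$ and $V(t)$ be the numbers of rejections and false rejections, and let $\mathrm{FDP}(t)=V(t)/R(t)$ with $0/0=0$. For $0<\beta<1$, let $\Theta_\beta$ be the set of means with at most $M^{1-\beta}$ nonzero $\mu_{ij}$, of arbitrary sizes and positions.

**(C1)** $p=M^{\alpha_1+o(1)}$, $q=M^{\alpha_2+o(1)}$, $t=M^{-r}$ and $N\ge M^\tau$, for fixed positive $\alpha_1,\alpha_2,r,\tau$.

**(C2)** The correlation matrices follow strict factor models,

$$\boldsymbol\Sigma_1=\mathbf B\mathbf B^T+\operatorname{diag}(1-u_i),\qquad \boldsymbol\Sigma_2=\mathbf C\mathbf C^T+\operatorname{diag}(1-v_j).$$

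The rows $\mathbf b_i\in\mathbb R^{k_1}$ of $\mathbf B$ and $\mathbf c_j\in\mathbb R^{k_2}$ of $\mathbf C$ have fixed dimensions, with $u_i=\|\mathbf b_i\|^2$ and $v_j=\|\mathbf c_j\|^2$. Their empirical distributions converge weakly to laws with nonsingular second moment matrices. The supports $\mathcal B,\mathcal C$ of these laws are compact subsets of the open unit balls and contain all the $\mathbf b_i$ and $\mathbf c_j$, respectively.

Under (C2), a comparison of covariances gives the representation

$$E_{ij}=h_{ij}+\sqrt{1-u_i}\,\boldsymbol\xi_i^T\mathbf c_j+\sqrt{1-v_j}\,\mathbf b_i^T\boldsymbol\eta_j+\sqrt{(1-u_i)(1-v_j)}\,\epsilon_{ij},\tag{1}$$

where $h_{ij}=\mathbf b_i^T\mathbf W\mathbf c_j$. The $\epsilon_{ij}$ and all entries of $\mathbf W$, $\boldsymbol\xi_i$ and $\boldsymbol\eta_j$ are independent standard normals. The sandwich method estimates $h_{ij}$ and averages over the other three terms.

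### 2.2 Two Exponents

Let $\mathcal U=\{\|\mathbf b\|^2:\mathbf b\in\mathcal B\}$ and $\mathcal V=\{\|\mathbf c\|^2:\mathbf c\in\mathcal C\}$. On the compact set

$$\mathcal D=\mathcal U\times\mathcal V\times[0,\sqrt{\alpha_1}]\times[0,\sqrt{\alpha_2}],$$

define two functions of $(u,v,x,y)$:

$$w=\frac{\big(\sqrt r-\sqrt{(1-u)v}\,x-\sqrt{u(1-v)}\,y\big)_+}{\sqrt{(1-u)(1-v)}},\qquad H=1-x^2-y^2-w^2 .$$

Roughly $M^{\alpha_1-x^2}$ rows have an effect of size $x\ell$, and roughly $M^{\alpha_2-y^2}$ columns have an effect of size $y\ell$. An entry in their intersection is rejected with probability about $M^{-w^2}$, so this block supplies about $M^H$ false discoveries. Set

$$\nu=\max_{\mathcal D}H,\qquad \gamma=\min(\gamma_1,\gamma_2),$$

$$\gamma_1=\min_{\mathcal D}\Big\{\nu-H+\frac{\alpha_1-x^2}{2}\Big\},\qquad \gamma_2=\min_{\mathcal D}\Big\{\nu-H+\frac{\alpha_2-y^2}{2}\Big\}.\tag{2}$$

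Evaluating (2) at a maximizer of $H$ shows that $0\le\gamma_k\le\alpha_k/2$. Our last condition is

**(C3)** $\nu>0$.

Conditions (C1)–(C3) are assumed throughout.

**Proposition 1.** *For every $\varepsilon>0$, w.h.p. over $\Theta_\beta$, $M^{\nu-\varepsilon}\le V(t)\le M^{\nu+\varepsilon}$.*

Thus $1-\nu$ plays the role of the parameter $\zeta$ of HSZ whenever the FDP is bounded away from zero.

### 2.3 Lower Bound

Transposing the data if necessary, suppose that $\gamma=\gamma_1$. Put $\gamma_*=\min(\beta,\gamma)$.

**Theorem 1.** *Assume that $\gamma_*<\nu$ and that one of the following holds:*

*(a) $\beta\le\alpha_1/2$;*

*(b) $\beta<\alpha_1$, and the minimum defining $\gamma_1$ is attained with $x^2=\alpha_1$.*

*Then for every $\varepsilon>0$,*

$$\liminf_{M\to\infty}\ \inf_{\widehat{\mathrm{FDP}}}\ \sup_{\Theta_\beta}\ P\Big(|\widehat{\mathrm{FDP}}-\mathrm{FDP}(t)|\ge M^{-\gamma_*-\varepsilon}\Big)\ge\frac13 .$$

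*The estimator may use $\mathbf U$, $\mathbf V$ and the realized factor matrix $\mathbf W$ in addition to the data.*

The bound holds however large the sample is. Condition (a) allows the signals to fill about $\sqrt p$ rows. Under (b), $p^{\delta}$ rows suffice for any $\delta>0$. When $\gamma<\beta$, the proof hides true discoveries by adding shifts of order $\sqrt{\log M}$ to a few of the row effects in (1).

### 2.4 Truncated Sandwich Method

Let $\hat{\boldsymbol\Sigma}_1$ be the average, over columns, of the pooled $p\times p$ sample correlation matrices, and define $\hat{\boldsymbol\Sigma}_2$ similarly. These are the estimators of HSZ. Form $\hat{\mathbf B}$ and $\hat{\mathbf C}$ from their leading $k_1$ and $k_2$ eigenvectors, scaled by the square roots of the eigenvalues. Write $\hat u_i,\hat v_j$ for the squared row norms of $\hat{\mathbf B},\hat{\mathbf C}$, and $\hat{\mathbf P}_1,\hat{\mathbf P}_2$ for the projections onto their column spaces.

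Clip the entries of $\mathbf X$ to $[-2\sqrt L,2\sqrt L]$ to obtain $\mathbf X^c$, and set $(\hat h_{ij})=\hat{\mathbf P}_1\mathbf X^c\hat{\mathbf P}_2$. Let $A_1=\sqrt{2\log p}+1$ and $A_2=\sqrt{2\log q}+1$. For independent standard normals $G_1,G_2,G_3$, define $\pi(u,v,h,z)$ as the probability that $|G_1|\le A_1$, $|G_2|\le A_2$ and

$$\big|h+\sqrt{(1-u)v}\,G_1+\sqrt{u(1-v)}\,G_2+\sqrt{(1-u)(1-v)}\,G_3\big|\ge z .$$

Our estimator is

$$\hat V=\sum_{i,j}\pi(\hat u_i,\hat v_j,\hat h_{ij},z),\qquad \widehat{\mathrm{FDP}}=\min\{\hat V/R(t),1\}.$$

With $A_1=A_2=\infty$, this has the form of the sandwich formula. The truncation discards row and column effects that are too large to appear in a $p\times q$ array.

**Theorem 2.** *For every $\varepsilon>0$, w.h.p. over $\Theta_\beta$,*

$$|\widehat{\mathrm{FDP}}-\mathrm{FDP}(t)|\le\Big|\frac{\hat V}{V(t)}-1\Big|\le M^{-\min(\beta,\ \gamma,\ \nu/2,\ \tau/2)+\varepsilon}.$$

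*Consequently, if (a) or (b) of Theorem 1 holds and $\gamma_*\le\min(\nu,\tau)/2$, the minimax exponent is exactly $\gamma_*$. This is true both for the absolute error in the FDP and for the relative error in $V(t)$.*

To compare with HSZ, note that $x^2\le1-H$ and $y^2\le1-H$ on $\mathcal D$. Substituting these in (2) gives

$$\gamma\ge\tfrac12\{\min(\alpha_1,\alpha_2)-(1-\nu)\}.$$

For square matrices, Theorem 2 therefore gives a polynomial rate whenever $1-\nu<1/2$, for all loadings allowed by (C2). The signal and sample size terms are not inflated by $M^{1-\nu}$.

### 2.5 Explicit Exponents

Define

$$\psi(\alpha,\kappa,\zeta)=\begin{cases}\dfrac\alpha2-\dfrac{\kappa\zeta}{1+\kappa},&4\kappa\zeta\le\alpha(1+\kappa)^2,\\[2ex]\dfrac{(\sqrt\alpha-\sqrt{\kappa\zeta})_+^2}{1-\kappa},&4\kappa\zeta>\alpha(1+\kappa)^2.\end{cases}$$

**Proposition 2.** *Consider either of the following models.*

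*(i) $\boldsymbol\Sigma_1$ and $\boldsymbol\Sigma_2$ are equicorrelation matrices with correlations $\rho_1,\rho_2\in(0,1)$. Set*

$$\zeta=\frac r{1-\rho_1\rho_2},\qquad\kappa_1=\frac{(1-\rho_1)\rho_2}{1-\rho_1\rho_2},\qquad\kappa_2=\frac{\rho_1(1-\rho_2)}{1-\rho_1\rho_2}.$$

*(ii) $\mathcal U=[0,u^*]$ and $\mathcal V=[0,v^*]$. Set $\zeta=r$, $\kappa_1=v^*$ and $\kappa_2=u^*$.*

*Then*

$$\gamma=\min_{k=1,2}\psi(\alpha_k,\kappa_k,\zeta).$$

*Moreover, $\nu=1-\zeta$ in (ii), and also in (i) when $\kappa_k\zeta\le\alpha_k$ for both $k$. If the minimum is attained at $k=1$ on the second branch of $\psi$, then $\gamma=\gamma_1$ is attained with $x^2=\alpha_1$.*

As $\zeta$ grows, each $\psi$ first decreases linearly, then follows a curved branch, and vanishes from $\zeta=\alpha/\kappa$ onward.

**Remark 1.** Decomposition (5) of the HSZ preprint takes the residual covariance to be the Kronecker product of the two residual covariances. This omits the two middle terms of (1). The rate in their Proposition 2, read with $t=M^{-r}$, fails in model (i) when $\alpha_1<1/2$, $N\ge M$ and $r$ is small. The Appendix derives this from Theorem 1.

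### 2.6 The Frozen Phase

When $\gamma=0$, Theorem 1 excludes polynomial rates but leaves consistency open. We now settle consistency in model (i), away from the boundary cases.

If $\kappa_k\zeta<\alpha_k$ for both $k$, Theorem 2 gives a polynomial rate for every $\beta$. If $\kappa_1\zeta>\alpha_1$, then $H$ is maximized by the most extreme rows, and we say that the rows are *frozen*. The column case is symmetric.

Let $\hat a_i$ be a median of row $i$ of $\mathbf X$, let $\hat\rho_2=q^{-1}\sum_j\hat v_j$, and define

$$\hat V_{\rm row}=q\sum_{i=1}^p\Big\{\bar\Phi\Big(\frac{z-\hat a_i}{\sqrt{1-\hat\rho_2}}\Big)+\bar\Phi\Big(\frac{z+\hat a_i}{\sqrt{1-\hat\rho_2}}\Big)\Big\}.$$

**Theorem 3.** *In model (i), suppose that $\kappa_1\zeta>\alpha_1$, and put $\Delta=(\sqrt{\kappa_1\zeta}-\sqrt{\alpha_1})^2/(1-\kappa_1)$.*

*(a) For means in $\Theta_\beta$ with $\max|\mu_{ij}|\le L$, the one-factor least squares noodle and sandwich estimates of HSZ equal $M^{\Delta+o_p(1)}\,\mathrm{FDP}(t)$.*

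*(b) If $\beta<\alpha_1$, no estimator is uniformly consistent over $\Theta_\beta$, even given $\mathbf U,\mathbf V,\mathbf W$. More precisely, if $\widehat{\mathrm{FDP}}\to1$ in probability under the global null, then for every $\varepsilon>0$,*

$$\liminf_{M\to\infty}\ \sup_{\Theta_\beta}P\big(\widehat{\mathrm{FDP}}\ge1-\varepsilon,\ \ \mathrm{FDP}(t)\le\varepsilon\big)\ge\frac13 .$$

*(c) If $\beta>\alpha_1$, there is $c>0$ such that $|\hat V_{\rm row}/V(t)-1|\le M^{-c}$ w.h.p. over $\Theta_\beta$.*

At $\beta=\alpha_1$ the number of signals is $q^{1+o(1)}$, the length of one row. Across this value, the attainable accuracy jumps from a polynomial rate to inconsistency.

## 3 Examples

**Model 1.** One simulation design of HSZ has $p=q$, $(k_1,k_2)=(2,4)$, uniform loadings on $(0,1)$, and idiosyncratic variances $0.5$ before standardization. Condition (C2) holds almost surely, with $\mathcal U=[0,4/5]$ and $\mathcal V=[0,8/9]$. Proposition 2 gives $\nu=1-r$ and the values below.

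| Threshold exponent $r$ | $\gamma$ | Sparsity range covered by Theorem 1 |
|---|---|---|
| $0<r\le 289/576$ | $1/4-8r/17$ | $\beta\le1/4$ |
| $289/576<r<9/16$ | $(3-4\sqrt r)^2/2$ | $\beta<1/2$ |
| $9/16\le r<1$ | $0$ | $\beta<1/2$ |

In every line, $\min(\beta,\gamma)$ is the exact minimax exponent if $N\ge p$.

HSZ simulate $10^4$ tests with $t=10^{-3}$ and 200 signals, which corresponds to $r=3/4$ and $\beta\approx0.42$. Along this scaling, no estimator has a uniform polynomial rate. This is a worst-case asymptotic statement and does not contradict their finite-sample results.

**Model 2.** Take model (i) with $p=q$, $\rho_1=0.2$, $\rho_2=0.9$ and $r=0.6$. The rows are frozen, with $\nu\approx0.195$ and $\Delta\approx0.073$. For any small $\delta>0$, the FDP can be estimated at a polynomial rate with $p^{1-\delta}$ signals. With $p^{1+\delta}$ signals, it cannot be estimated uniformly consistently.

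Some cases remain open. We have not determined the exponent for sparsities outside Theorem 1, or consistency on the boundaries in Section 2.6. We also do not claim that the terms $\nu/2$ and $\tau/2$ in Theorem 2 are necessary. Approximate factor models are not covered.

## 4 Appendix

Put $z_{ij}=z\hat\sigma_{ij}/\sigma_{ij}$, so that entry $(i,j)$ is rejected exactly when $|\mu_{ij}+E_{ij}|\ge z_{ij}$. Write $V=V(t)$ and $S=R(t)-V$, and let

$$V^\circ=\#\{(i,j):|E_{ij}|\ge z_{ij}\}.$$

Then $V\le V^\circ$, and $V^\circ$ does not depend on the means.

We use three elementary facts. First, a sum of independent indicators with diverging mean is $1+o_p(1)$ times that mean. Second, for a standard normal vector $\mathbf G$ of fixed dimension, a unit vector $\mathbf e$, and fixed $x\ge0$ and $\delta>0$,

$$P(\|\mathbf G-x\ell\mathbf e\|\le\delta\ell)=M^{-(x-\delta)_+^2+o(1)}.\tag{3}$$

Third, $|(\log\bar\Phi)'(s)|\le1+|s|$. Hence, if $\delta\le M^{-c}$ for a fixed $c>0$,

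$$|s|\lesssim1,\quad|s'-s|\lesssim\delta\quad\Longrightarrow\quad|\bar\Phi(s')/\bar\Phi(s)-1|\lesssim\delta.\tag{4}$$

**Lemma 1.** *We have $z=(\sqrt r+o(1))\ell$. With $\delta_0=N^{-1/2}+p^{-1/2}+q^{-1/2}+M^{-\beta}$, w.h.p. for all $i,j$,*

$$|z_{ij}-z|\lesssim N^{-1/2},\qquad|h_{ij}|\le L^{1/4},\tag{5}$$

$$|\sqrt{\hat u_i}-\sqrt{u_i}|+|\sqrt{\hat v_j}-\sqrt{v_j}|+|\hat h_{ij}-h_{ij}|\lesssim\delta_0.\tag{6}$$

*If $\max|\mu_{ij}|\le L$, then (6) also holds without clipping.*

**Proof.** The chi-squared tail bound gives $P(|\hat\sigma_{ij}/\sigma_{ij}-1|>N^{-1/4})=o(t)$. Therefore

$$(2-o(1))\bar\Phi\big(z(1+N^{-1/4})\big)\le t\le2\bar\Phi\big(z(1-N^{-1/4})\big)+o(t),$$

which gives the expansion of $z$.

By Bernstein's inequality and a union bound, w.h.p. all ratios $\hat\sigma_{ij}/\sigma_{ij}$ and all pooled sample correlations have errors $\lesssim N^{-1/2}$. The entries of $\hat{\boldsymbol\Sigma}_k$ are averages of these correlations and obey the same bound. Since $|h_{ij}|\le\|\mathbf W\|$, (5) follows.

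The next step is a standard principal component argument; compare Fan, Liao and Mincheva (2013). The matrix $\mathbf D=\hat{\boldsymbol\Sigma}_1-\mathbf B\mathbf B^T$ has row norms $\lesssim\sqrt{p/N}+1$ and operator norm $\lesssim p/\sqrt N+1$. Write $\hat{\mathbf B}=\boldsymbol\Gamma\boldsymbol\Lambda^{1/2}$, where $\boldsymbol\Gamma$ and $\boldsymbol\Lambda$ contain the leading eigenvectors and eigenvalues. By Weyl's inequality these eigenvalues are at least $cp$. With $\mathbf T=\mathbf B^T\boldsymbol\Gamma\boldsymbol\Lambda^{-1/2}$,

$$\hat{\mathbf B}=\mathbf B\mathbf T+\mathbf D\boldsymbol\Gamma\boldsymbol\Lambda^{-1/2},\qquad\mathbf T^T\mathbf T=\mathbf I-\boldsymbol\Lambda^{-1/2}\boldsymbol\Gamma^T\mathbf D\boldsymbol\Gamma\boldsymbol\Lambda^{-1/2}.$$

Thus $\mathbf T$ is within a distance $\lesssim\delta_0$ of an orthogonal matrix. After rotating $\hat{\mathbf B}$, which changes neither $\hat u_i$ nor $\hat h_{ij}$, we have $\max_i\|\hat{\mathbf b}_i-\mathbf b_i\|\lesssim\delta_0$. The same argument applies to $\hat{\mathbf C}$.

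Let $\mathbf f_i=(\mathbf B^T\mathbf B/p)^{-1}\mathbf b_i$ and $\mathbf g_j=(\mathbf C^T\mathbf C/q)^{-1}\mathbf c_j$. These vectors are bounded, and their estimated versions have errors $\lesssim\delta_0$. We have $\hat h_{ij}=\hat{\mathbf b}_i^T\hat{\mathbf W}\hat{\mathbf c}_j$, where $\hat{\mathbf W}=M^{-1}\sum_{i,j}\hat{\mathbf f}_iX^c_{ij}\hat{\mathbf g}_j^T$.

W.h.p. $\max|E_{ij}|\le2\sqrt L$. Then $|X^c_{ij}-E_{ij}|\lesssim N^{-1/2}$ at null entries, and $|X^c_{ij}-E_{ij}|\lesssim1$ at the others. The same bounds hold for $X_{ij}$ if $\max|\mu_{ij}|\le L$. Consequently

$$\Big\|\hat{\mathbf W}-\mathbf W-M^{-1}\sum_{i,j}\mathbf f_i(E_{ij}-h_{ij})\mathbf g_j^T\Big\|\lesssim\delta_0 .$$

Two variables $E_{ij}-h_{ij}$ are independent unless they share a row or a column. The entries of the last average are therefore centered with variance $O(p^{-1}+q^{-1})$. This proves (6). ∎

From now on, calculations involving $\boldsymbol\xi,\boldsymbol\eta,\epsilon$ are conditional on $\mathbf W$ and the residuals, on the event (5). The bounds are uniform on that event. The probabilities $P_0$ and $P_1$ below are unconditional.

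**Lemma 2.** *Let $P_0$ be the law with $\boldsymbol\mu_y=\boldsymbol\mu_z=\mathbf 0$. Under $P_1$, draw independent $I_i\sim\mathrm{Bernoulli}(\omega)$ and set*

$$\mu_{ij}=I_i\,d\sqrt{1-u_i}\,\mathbf e^T\mathbf c_j,\qquad n\boldsymbol\mu_y+m\boldsymbol\mu_z=\mathbf 0,$$

*where $\mathbf e$ is a unit vector and $d>0$. For every event $\mathcal A$ determined by the data and $\mathbf W$, and every $T\le\infty$,*

$$P_1(\mathcal A)\le p\omega\bar\Phi(T-d)+\sqrt{P_0(\mathcal A)}\,\exp\Big\{\tfrac12p\omega^2e^{d^2}\Phi(T-2d)\Big\}.\tag{7}$$

**Proof.** The residuals and the pooled grand mean are independent of the variables in (1), and have the same law under $P_0$ and $P_1$. The only change under $P_1$ is that $\boldsymbol\xi_i$ is replaced in (1) by $\boldsymbol\xi_i'=\boldsymbol\xi_i+I_id\mathbf e$.

Put $Z_i=\mathbf e^T\boldsymbol\xi_i'$. The first term of (7) bounds the probability that some row has $I_i=1$ and $Z_i>T$. The remaining probability is $E_0[1_{\mathcal A}\mathcal L]$, where

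$$\mathcal L=\prod_i\big(1-\omega+\omega e^{dZ_i-d^2/2}1\{Z_i\le T\}\big).$$

Under $P_0$ the factors are independent, and each has second moment at most $1+\omega^2e^{d^2}\Phi(T-2d)$. The Cauchy–Schwarz inequality gives (7). ∎

We call the rows with $I_i=1$ *planted*.

**Lemma 3.** *Fix $(u,v,x,y)\in\mathcal D$, points $\mathbf b\in\mathcal B$ and $\mathbf c\in\mathcal C$ with squared norms $u$ and $v$, and a unit vector $\mathbf e$ with $\mathbf e^T\mathbf c=\|\mathbf c\|$. Let $a\ge0$ and $0<\varepsilon<a+\alpha_2-y^2-w^2$. The following holds for all sufficiently small $\delta>0$.*

*Fix any values of the row effects in (1) for which at least $M^{a-\delta}$ rows satisfy*

$$\|\mathbf b_i-\mathbf b\|<\delta,\qquad\|\boldsymbol\xi_i-x\ell\mathbf e\|\le\delta\ell,\tag{8}$$

*and let $I$ be a set of at least $M^{a-\delta}$ such rows. Then w.h.p., uniformly in these choices, at least $M^{a+\alpha_2-y^2-w^2-\varepsilon}$ entries with $i\in I$ and $\|\mathbf c_j-\mathbf c\|<\delta$ have $E_{ij}\ge z_{ij}$.*

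**Proof.** Choose a unit vector $\mathbf e'$ with $\mathbf b^T\mathbf e'=\|\mathbf b\|$. Let $J$ be the set of columns with $\|\mathbf c_j-\mathbf c\|<\delta$ and $\|\boldsymbol\eta_j-y\ell\mathbf e'\|\le\delta\ell$. By (C2), the fraction of columns meeting the first requirement is bounded away from zero. By (3), $|J|$ is then binomial with diverging mean $M^{\alpha_2-(y-\delta)_+^2+o(1)}$. Hence $|J|\ge M^{\alpha_2-y^2-\delta}$ w.h.p.

On $I\times J$, (1) and (5) show that $\epsilon_{ij}\ge(w+C\delta)\ell$ implies $E_{ij}\ge z_{ij}$, where $C$ does not depend on $\delta$. Given $J$, the number of these exceedances of $\epsilon_{ij}$ is binomial with mean at least $M^{a+\alpha_2-y^2-w^2-C'\delta}$. Take $C'\delta<\varepsilon/2$. ∎

Choose unit vectors $\mathbf e_j$ and $\mathbf e_i'$ with $\mathbf c_j=\sqrt{v_j}\,\mathbf e_j$ and $\mathbf b_i=\sqrt{u_i}\,\mathbf e_i'$, and define

$$J_{ij}=1\big\{|E_{ij}|\ge z_{ij},\ |\boldsymbol\xi_i^T\mathbf e_j|\le A_1,\ |\boldsymbol\eta_j^T\mathbf e_i'|\le A_2\big\}.$$

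**Lemma 4.** *Uniformly in $i,j$, we have $EJ_{ij}=\pi(u_i,v_j,h_{ij},z_{ij})\le M^{\nu-1+o(1)}$. Moreover,*

$$\operatorname{Var}\Big(\sum_{i,j}J_{ij}\Big)\le M^{o(1)}\big(M^\nu+M^{2\nu-2\gamma}\big).$$

**Proof.** The identity follows from (1). Condition on the two projected effects, with absolute values $x\ell\le A_1$ and $y\ell\le A_2$. By (5) and the Gaussian tail bound, $J_{ij}=1$ has conditional probability at most $M^{-w^2+o(1)}$.

The two effects are independent, have densities at most $M^{-x^2}$ and $M^{-y^2}$, and range over intervals of length $O(\ell)$. Also $A_k/\ell\to\sqrt{\alpha_k}$. Integration and uniform continuity give

$$EJ_{ij}\le M^{o(1)}\max_{\mathcal D}M^{-x^2-y^2-w^2},\qquad E\big[E(J_{ij}\mid\boldsymbol\xi_i)^2\big]\le M^{o(1)}\max_{\mathcal D}M^{-x^2-2y^2-2w^2}.$$

The first bound is $M^{\nu-1+o(1)}$.

Two distinct indicators in row $i$ are independent given $\boldsymbol\xi_i$. By Cauchy–Schwarz, their covariance is at most the second bound. There are at most $pq^2=M^{2-\alpha_1+o(1)}$ such pairs, so together they contribute at most

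$$M^{o(1)}\max_{\mathcal D}M^{2H-(\alpha_1-x^2)}=M^{2\nu-2\gamma_1+o(1)}.$$

Pairs in a common column similarly contribute at most $M^{2\nu-2\gamma_2+o(1)}$. The individual variances sum to at most $M^{\nu+o(1)}$, and all other pairs are independent. ∎

**Proof of Proposition 1:**

A union bound gives $\max\|\boldsymbol\xi_i\|\le A_1$ and $\max\|\boldsymbol\eta_j\|\le A_2$ w.h.p. On this event $V^\circ=\sum J_{ij}$, and $V^\circ-V$ is the same sum restricted to the non-null entries. Lemma 4 and Markov's inequality give, for every $\varepsilon>0$, w.h.p.

$$V^\circ\le M^{\nu+\varepsilon},\qquad0\le V^\circ-V\le M^{\nu-\beta+\varepsilon}.\tag{9}$$

Now take a maximizer of $H$. By (C2) and (3), the number of rows satisfying (8) is binomial with diverging mean $M^{\alpha_1-(x-\delta)_+^2+o(1)}$. Lemma 3 with $a=\alpha_1-x^2$ gives $V^\circ\ge M^{\nu-\varepsilon}$ w.h.p. Since $\varepsilon$ is arbitrary and $\beta>0$, (9) transfers this bound to $V$. ∎

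**Proof of Theorem 1:**

We may assume that $\varepsilon<\nu-\gamma_*$. We construct a mixture $P_1$ under which the means lie in $\Theta_\beta$ with probability tending to one, and for which

$$P_1\big(S\ge M^{\nu-\gamma_*-\varepsilon/3}\big)\to1,\qquad P_1(\mathcal A)\le\sqrt{P_0(\mathcal A)}+o(1),\tag{10}$$

uniformly over events $\mathcal A$ determined by the data and $\mathbf W$.

*Case $\beta\le\gamma$.* Select entries independently with probability $M^{-\beta}/2$, and give them a common mean $\mu_{ij}=a_M>0$, with $n\boldsymbol\mu_y+m\boldsymbol\mu_z=\mathbf 0$. The number selected is at most $M^{1-\beta}$ w.h.p.

Given $\mathbf W$, the law of $\mathbf E$ is a nonsingular Gaussian. We can therefore choose $a_M$ so small that the total variation distance from $P_0$ is at most $1/M$, and the signals alter the rejection set with probability at most $1/M$. Outside this last event, $S$ equals a variable that is conditionally $\mathrm{Binomial}(V^\circ,M^{-\beta}/2)$. Since $\beta<\nu$, Proposition 1 under the global null gives (10).

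*Case $\gamma<\beta$.* Take a minimizer $(u,v,x,y)$ for $\gamma_1$, with $x^2=\alpha_1$ under (b). Under (a) we also have $x>0$, because $(\alpha_1-x^2)/2\le\gamma<\alpha_1/2$. If $v=0$, the objective depends on $x$ only through the term $x^2/2$, which would force $x=0$. Hence $v>0$.

Choose $\mathbf b,\mathbf c,\mathbf e$ as in Lemma 3. Under (a), let $\theta=x/2$. Under (b), choose $\theta\in(x/2,x)$ with $(x-\theta)^2<\alpha_1-\beta$. Take $\delta<\min(x-\theta,\sqrt v)$, small enough for Lemma 3 with $a=(\alpha_1-x^2)/2$ and tolerance $\varepsilon/3$. Use Lemma 2 with

$$d=\theta\ell,\qquad p\omega=M^{a+(x-\theta)^2-\delta^2}.$$

In both cases $\omega=o(M^{-\beta})$, so Markov's inequality places the means in $\Theta_\beta$ with probability tending to one.

Under (a), take $T=\infty$. Then $p\omega^2e^{d^2}=M^{-2\delta^2+o(1)}$.

Under (b), we have $a=0$ and take $T=x\ell$. Then $p\omega\bar\Phi(T-d)\le M^{-\delta^2}$, and

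$$p\omega^2e^{d^2}\Phi(T-2d)\le M^{2(x-\theta)^2-2\delta^2-x^2+2\theta^2-(2\theta-x)^2+o(1)}=M^{-2\delta^2+o(1)}.$$

Thus (7) gives the second part of (10).

By (3), the number of planted rows that satisfy (8) with $\boldsymbol\xi_i'$ in place of $\boldsymbol\xi_i$ is binomial with diverging mean

$$p\omega M^{-(x-\theta-\delta)^2+o(1)}=M^{a+2\delta(x-\theta-\delta)+o(1)}.$$

Apply Lemma 3 to these rows with the shifted effects, noting that $a+\alpha_2-y^2-w^2=\nu-\gamma$. It gives at least $M^{\nu-\gamma-\varepsilon/3}$ rejections in columns with $\|\mathbf c_j-\mathbf c\|<\delta$. In those columns $\mathbf e^T\mathbf c_j>0$, so all these rejections are true discoveries. This completes the proof of (10).

*Reduction to testing.* Put $\delta_1=M^{-\gamma_*-\varepsilon}$. Under $P_0$, $\mathrm{FDP}(t)=1$ w.h.p. Under $P_1$, (9) and (10) give, with probability tending to one,

$$1-\mathrm{FDP}(t)\ge\frac S{S+V^\circ}\ge2\delta_1 .$$

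Let $\mathcal A=\{\widehat{\mathrm{FDP}}\le1-\delta_1\}$. The worst-case probability of an error of at least $\delta_1$ is then bounded below by

$$\max\Big\{P_0(\mathcal A),\ 1-\sqrt{P_0(\mathcal A)}\Big\}-o(1)\ge\frac{3-\sqrt5}2-o(1).$$

The constant exceeds $1/3$. ∎

**Proof of Theorem 2:**

Integrating out $G_3$ gives

$$\pi(u,v,h,z)=\int_{-A_1}^{A_1}\!\int_{-A_2}^{A_2}\sum_\pm\bar\Phi\Big(\frac{z\pm\{h+\sqrt{(1-u)v}\,g_1+\sqrt{u(1-v)}\,g_2\}}{\sqrt{(1-u)(1-v)}}\Big)\phi(g_1)\phi(g_2)\,dg_2\,dg_1 .$$

Since $u_i$ and $v_j$ are bounded away from one, the arguments of $\bar\Phi$ are $O(\ell)$. By Lemma 1, replacing $(u_i,v_j,h_{ij},z_{ij})$ by $(\hat u_i,\hat v_j,\hat h_{ij},z)$ changes them by $\lesssim\delta_0$. Hence (4) and Lemma 4 give, w.h.p.,

$$\Big|\hat V-\sum EJ_{ij}\Big|\le\delta_0M^{\nu+o(1)}.$$

Chebyshev's inequality, Lemma 4 and (9) give, w.h.p.,

$$\Big|V-\sum EJ_{ij}\Big|\le M^{\varepsilon/3}\big(M^{\nu/2}+M^{\nu-\gamma}+M^{\nu-\beta}\big).$$

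Because $\gamma\le\min(\alpha_1,\alpha_2)/2$, we have $\delta_0\le M^{-\min(\beta,\gamma,\tau/2)+o(1)}$. Dividing by $V\ge M^{\nu-\varepsilon/3}$ proves the relative error bound.

Finally, $V\le R(t)$ gives $|\min\{\hat V/R(t),1\}-\mathrm{FDP}(t)|\le|\hat V/V-1|$. This inequality holds for any estimator of $V$, so Theorem 1 also bounds the relative error from below. ∎

**Proof of Proposition 2:**

By Cauchy–Schwarz,

$$y^2+w^2\ge\frac{\big(\sqrt r-\sqrt{(1-u)v}\,x\big)_+^2}{1-v},\tag{11}$$

with equality at $y(x)=\sqrt{u/(1-v)}\,\big(\sqrt r-\sqrt{(1-u)v}\,x\big)_+$.

Put $Q_\kappa(x)=(\sqrt\zeta-\sqrt\kappa x)_+^2/(1-\kappa)$. The convex function $x^2/2+Q_\kappa(x)$ has minimum $\zeta/(1+\kappa)$, attained at $2\sqrt{\kappa\zeta}/(1+\kappa)$. It follows that

$$\frac\alpha2-\zeta+\min_{0\le x\le\sqrt\alpha}\Big\{\frac{x^2}2+Q_\kappa(x)\Big\}=\tilde\psi(\alpha,\kappa,\zeta),\tag{12}$$

where $\tilde\psi$ is $\psi$ with the positive part removed. On the second branch, the minimizer is $\sqrt\alpha$.

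*Model (i).* The right side of (11) is $Q(x):=Q_{\kappa_1}(x)$. The strictly convex function $x^2+Q(x)$ has minimum $\zeta$ at $x_0=\sqrt{\kappa_1\zeta}$, and $y(x_0)=\sqrt{\kappa_2\zeta}$.

Suppose that $\kappa_k\zeta\le\alpha_k$ for both $k$. Then this point is feasible, and $\nu=1-\zeta$. The minimizer in (12) is at least $x_0$, and $y(\cdot)$ is nonincreasing, so equality in (11) is feasible there too. Hence $\gamma_1=\psi(\alpha_1,\kappa_1,\zeta)$, and symmetry gives $\gamma_2$.

Suppose instead that $\kappa_1\zeta>\alpha_1$. Then $1-x^2-Q(x)$ is strictly increasing on $[0,\sqrt{\alpha_1}]$, so $0<\nu\le\alpha_2-Q(\sqrt{\alpha_1})$. This gives $y(\sqrt{\alpha_1})^2\le Q(\sqrt{\alpha_1})<\alpha_2$. Equality in (11) is therefore feasible, and

$$\nu=\alpha_2-Q(\sqrt{\alpha_1})=1-\zeta-\Delta .\tag{13}$$

Thus $\gamma_1=0$, attained with $x^2=\alpha_1$. Since $\zeta<1$ and $\kappa_1+\kappa_2<1$, we also have $\kappa_2\zeta<\alpha_2$. The case $\kappa_2\zeta>\alpha_2$ is symmetric.

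*Model (ii).* Cauchy–Schwarz gives $x^2+y^2+w^2\ge r/(1-uv)\ge r$, with equality at $u=v=x=y=0$. Hence $\nu=1-r$. For fixed $(v,x)$, (11) shows that $u=y=0$ minimizes $y^2+w^2$. By (12),

$$\gamma_1=\min_{0\le v\le v^*}\tilde\psi(\alpha_1,v,r).$$

If $v^*r\ge\alpha_1$, the choice $v=\alpha_1/r$ gives zero, with $x^2=\alpha_1$.

Otherwise $\tilde\psi$ is continuous and decreasing in $v$ on $[0,v^*]$. This is clear on the first branch. The second branch requires $r>\alpha_1$, and there the derivative of $(\sqrt{\alpha_1}-\sqrt{vr})/\sqrt{1-v}$ has the sign of $\sqrt{\alpha_1v}-\sqrt r<0$. The minimum is therefore at $v^*$. Symmetry again gives $\gamma_2$. ∎

**Proof of Theorem 3:**

*Part (a).* With one factor the two methods coincide. Their estimate of $V$ is

$$\sum_{i,j}\sum_\pm\bar\Phi\Big(\frac{\bar\Phi^{-1}(t/2)\pm\hat h_{ij}}{\sqrt{1-\hat u_i\hat v_j}}\Big),$$

with $\hat h_{ij}$ computed without clipping. By Lemma 1, w.h.p. every term is $M^{-\zeta+o(1)}$. Proposition 1 and (13) now give (a).

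For the other parts, write (1) as

$$E_{ij}=a_i+\sqrt{1-\rho_2}\,\epsilon'_{ij},\qquad a_i=h+b\xi_i,$$

where $h=\sqrt{\rho_1\rho_2}\,W$ and $b=\sqrt{(1-\rho_1)\rho_2}$. The array $(\epsilon'_{ij})$ is independent of the $a_i$, and each of its rows consists of independent standard normals. Let $V_i^\circ$ be the contribution of row $i$ to $V^\circ$, and let $F_i=E(V_i^\circ\mid\xi_i)$.

*Part (b).* Define $s$ by $p\bar\Phi(s)=1$, so that $s\sim\sqrt{\alpha_1}\,\ell$ and $p\phi(s)\sim s$. Fix $\theta\in(1/2,1)$ with $\alpha_1(1-\theta)^2<\alpha_1-\beta$. For a constant $K$ chosen below, use Lemma 2 with $\mathbf e=1$ and

$$d=\theta s,\qquad p\omega\bar\Phi(s-d)=K .$$

Then $p\omega=p^{(1-\theta)^2+o(1)}$, so the means lie in $\Theta_\beta$ with probability tending to one.

Take $T=s+C/s$ for a fixed $C>0$. Mills' ratio and the identity $e^{d^2}\phi(T-2d)=\phi(T-d)^2/\phi(T)$ give

$$p\omega\bar\Phi(T-d)\to Ke^{-(1-\theta)C},\qquad p\omega^2e^{d^2}\Phi(T-2d)\to\frac{K^2(1-\theta)^2}{2\theta-1}e^{(2\theta-1)C}.\tag{14}$$

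Letting $M\to\infty$ and then $C\to\infty$ in (7) shows that $P_0(\mathcal A)\to0$ implies $P_1(\mathcal A)\to0$. Hence $\widehat{\mathrm{FDP}}\to1$ in probability under $P_1$, for every fixed $K$.

It remains to make the true FDP small. Work on the event $W\ge0$, and put

$$g(\xi)=q\bar\Phi\Big(\frac{z-h-b\xi}{\sqrt{1-\rho_2}}\Big).$$

By (13), $g(s)=M^{\nu+o(1)}\to\infty$. Uniformly for $|\xi-s|\le1$, Mills' ratio gives

$$(\log g)'(\xi)=(\lambda+o(1))s,\qquad\lambda=\frac{\sqrt{\kappa_1\zeta/\alpha_1}-\kappa_1}{1-\kappa_1}>1 .$$

Both $g$ and $\phi$ are log-concave. Bounding their logarithms by the tangents at $s$, we obtain

$$p\int_0^{s+C/s}g(\xi)\phi(\xi)\,d\xi\le(1+o(1))\,g(s)\,\frac{e^{(\lambda-1)C}}{\lambda-1}.$$

Since $h\ge0$, (4) and (5) give $F_i\le3g(|\xi_i|)$ when $|\xi_i|\le s+1$. Also $P(\max|\xi_i|>s+C/s)\le2e^{-C}+o(1)$. By Markov's inequality, there is a constant $C_1$, not depending on $K$, such that $V^\circ\le C_1g(s)$ with conditional probability at least $0.9$.

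Choose $C_2>0$ with $e^{\lambda C_2}\ge2C_1/\varepsilon$, and then $K$ with $\exp\{-Ke^{-(1-\theta)C_2}\}<0.1$. By (14), with probability at least $0.9-o(1)$, some planted row has $\xi_i'\ge s+C_2/s$.

Given the shifted effects, the rejections in the first such row are independent. Their expected number is at least $(1-o(1))g(s+C_2/s)$, which is asymptotic to $e^{\lambda C_2}g(s)$. All of them are true discoveries, so on this event $S\ge e^{\lambda C_2}g(s)/2$ w.h.p.

Therefore $\mathrm{FDP}(t)\le V^\circ/S\le\varepsilon$ with conditional probability at least $0.8-o(1)$. Since $P(W\ge0)=1/2$, the event in (b) has $P_1$-probability at least $0.4-o(1)$. This proves the displayed claim. Under the global null the FDP equals one w.h.p., so the claim excludes uniform consistency.

*Part (c).* In every row, the fraction of non-null entries is at most $M^{\alpha_1-\beta+o(1)}$. W.h.p., $|X_{ij}-E_{ij}|\lesssim N^{-1/2}$ at all null entries. Apply Hoeffding's inequality to the empirical distribution of each row of $(\epsilon'_{ij})$ at the points $\pm M^{-c_1}$, where $0<c_1<\min(\beta-\alpha_1,\alpha_2/2,\tau/2)$. A union bound gives $\max|\hat a_i-a_i|\le2M^{-c_1}$ w.h.p.

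Together with Lemma 1 and (4), this yields, for some $c_2>0$, w.h.p.

$$\hat V_{\rm row}=(1+O(M^{-c_2}))\sum_iF_i .$$

Conditional independence within a row gives $E(|V_i^\circ-F_i|\mid\xi_i)\le\min(\sqrt{F_i},2F_i)$. When $|\xi_i|=x\ell\le A_1$, we have $F_i\le M^{D(x)+o(1)}$, where $D=\alpha_2-Q$. Consequently

$$\sum_iE\big[|V_i^\circ-F_i|\,1\{|\xi_i|\le A_1\}\big]\le M^{\nu'+o(1)},$$

where

$$\nu'=\max_{0\le x\le\sqrt{\alpha_1}}\Big[\alpha_1-x^2+\min\{D(x),D(x)/2\}\Big].$$

For $x<\sqrt{\alpha_1}$, the bracket is at most $1-x^2-Q(x)<\nu$. At $x=\sqrt{\alpha_1}$ it equals $\nu/2$. By compactness, $\nu'<\nu$. Since $\max|\xi_i|\le A_1$ w.h.p., Markov's inequality, (9) and Proposition 1 give (c). ∎

**Proof of Remark 1:**

Take $r$ so small that $\zeta<1/4-\alpha_1/2$ and $\gamma=\gamma_1<\alpha_1/2<\nu=1-\zeta$. Proposition 2 shows that this is possible.

Under the global null, the stated result of HSZ applies with both weak dependence exponents equal to $1/2$. It would give their oracle count a relative error at most $M^{\zeta-1/4+o_p(1)}$ as an approximation to $V^\circ$.

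That count depends on the noise only through its leading principal component, which is the average of the $E_{ij}$. This average is $h+O_p(p^{-1/2})$. By (4), replacing it by $h$ changes the count by a relative amount at most $M^{-\alpha_1/2+o_p(1)}$.

We would thus have a function of $W$ alone that approximates $V^\circ$ with relative error at most $M^{-\alpha_1/2+o_p(1)}$. By (9), it would approximate $V$ equally well, uniformly over $\Theta_{\alpha_1/2}$. This contradicts Theorem 1(a), because $\gamma<\alpha_1/2$. ∎

## References

Azriel, D. and Schwartzman, A. (2015). The empirical distribution of a large number of correlated normal variables. *J. Amer. Statist. Assoc.* 110, 1217–1228.

Ben Arous, G., Bogachev, L. V. and Molchanov, S. A. (2005). Limit theorems for sums of random exponentials. *Probab. Theory Related Fields* 132, 579–612.

Bolthausen, E. and Kistler, N. (2006). On a nonhierarchical version of the generalized random energy model. *Ann. Appl. Probab.* 16, 1–14.

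Bovier, A., Kurkova, I. and Löwe, M. (2002). Fluctuations of the free energy in the REM and the p-spin SK models. *Ann. Probab.* 30, 605–651.

Delattre, S. and Roquain, E. (2016). On empirical distribution function of high-dimensional Gaussian vector components with an application to multiple testing. *Bernoulli* 22, 302–324.

Donoho, D. and Jin, J. (2004). Higher criticism for detecting sparse heterogeneous mixtures. *Ann. Statist.* 32, 962–994.

Fan, J. and Han, X. (2017). Estimation of the false discovery proportion with unknown dependence. *J. R. Stat. Soc. Ser. B* 79, 1143–1164.

Fan, J., Han, X. and Gu, W. (2012). Estimating false discovery proportion under arbitrary covariance dependence. *J. Amer. Statist. Assoc.* 107, 1019–1035.

Fan, J., Liao, Y. and Mincheva, M. (2013). Large covariance estimation by thresholding principal orthogonal complements. *J. R. Stat. Soc. Ser. B* 75, 603–680.

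Han, X., Sarkar, S. and Zhang, S. (2021). Large-scale multiple testing for matrix-valued data under double dependency. arXiv:2106.09632. Journal version: Zhang, S., Han, X. and Sarkar, S. K. (2026), *Statistica Sinica* 36, 887–906.

Heiny, J., Jiang, T., Pham, T. and Qi, Y. (2026). Maximum of sparsely equicorrelated Gaussian fields and applications. arXiv:2603.05306.

Ingster, Yu. I. (1997). Some problems of hypothesis testing leading to infinitely divisible distributions. *Math. Methods Statist.* 6, 47–69.

Kotekal, S. and Gao, C. (2021). Minimax rates for sparse signal detection under correlation. arXiv:2110.12966.
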